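\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cplus}{\mathbb{C}^+}
\newcommand{\toprob}{\overset{\mathrm{p}}{\to}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rh}{\hat{R}}
\newcommand{\rt}{\tilde{R}}
\newcommand{\Tlo}{\underline{T}}
\newcommand{\Thi}{\overline{T}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Optimality of Covariance Shrinkage for Signal Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
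We revisit the detection of a known signal in $p$-dimensional noise whose covariance must be learned from $n$ training vectors, with $n$ proportional to $p$. A theorem of Robinson, Malinas, and Hero gives the limiting false-alarm and detection rates of the matched filter built on the Ledoit--Wolf estimator, and says that no admissible shrinkage estimator does better. Its proof rests on the eigenvector theorem of Ledoit and P\'ech\'e and the consistency theorem of Ledoit and Wolf. We give a short proof that assumes neither. The main step writes the Ledoit--Wolf formula as an integral of the empirical Stieltjes transform over a semicircle, after which one leave-one-out computation is enough. We also correct two errors in the printed definition of the estimator, and show that the theorem fails if either is left in place.
\end{abstract}

\section{Introduction}

The problem studied here is to decide whether an observation $y_n\in\F^{p_n}$, where $\F$ is $\mathbb{R}$ or $\mathbb{C}$, contains a multiple of a known signal $\mu_n$:
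\[
\begin{cases}
\mathcal{H}_0^n: & y_n=x_0\\
\mathcal{H}_1^n: & y_n=a\mu_n+x_0,\qquad (a\neq0).
\end{cases}
\]
The noise $x_0$ has mean zero and unknown covariance $R_n$. What is known about $R_n$ comes from a matrix $X_n=[x_1,\dots,x_n]$ of independent copies of $x_0$. Given an estimator $\rt_n$ computed from $X_n$, the adaptive matched filter \cite{robey} declares a signal when $|T|^2>t$, where
\[
T=\mu_n'\rt_n^{-1}y_n\big/(\mu_n'\rt_n^{-1}\mu_n)^{1/2}
\]
and the prime is the conjugate transpose. Its conditional false-alarm and detection rates are
\[
p_j^n(\rt_n,t)=\Pr\bigl[|T|^2>t\mid\mathcal{H}_j^n,\mu_n,X_n\bigr],\qquad j=0,1.
\]

In fixed dimension the sample covariance $S_n=n^{-1}X_nX_n'$ is a good choice of $\rt_n$. When $p_n$ grows in proportion to $n$ it is not, and Stein's remedy \cite{stein} is to keep the eigenvectors of $S_n$ and change its eigenvalues. Ledoit and P\'ech\'e \cite{lp} found the limiting form of the best such change for a general population spectrum. Ledoit and Wolf \cite{lw} estimated it by kernel smoothing, and proved consistency by building on the convergence rate of Jing, Pan, Shao, and Zhou \cite{jpsz}. Robinson, Malinas, and Hero \cite{rmh} combined the theorems of \cite{lp} and \cite{lw} with concentration on the sphere and the Berry--Esseen theorem to analyze the resulting detector.

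Parts of this chain have since been reworked. Benaych-Georges \cite{bg} gave a short Gaussian proof of the resolvent identity behind \cite{lp}, and local versions of \cite{lp} appear in \cite{lr,linpan,dly}. Robinson and Latimer \cite{rl} derived a rate for the Ledoit--Wolf eigenvalues from sharp local laws, assuming sub-Gaussian data, a regular spectrum, and $p_n<n$.

In this paper we prove the theorem of \cite{rmh} directly from four textbook facts. There are three simplifications. First, the Ledoit--Wolf kernel is a polynomial that vanishes at the ends of its support, so the smoothing integral can be moved onto a semicircle. This treats the spectral density and its Hilbert transform together. Second, the estimate then needed involves no convergence rate and no analysis of spectral edges, and it follows from the intermediate value theorem. Third, Gaussianity of $T$ comes from the random signal, by a second-moment computation. One argument covers $p_n<n$ and $p_n>n$, and real and complex data.

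Several of the tools are borrowed. The quantities in Lemma~\ref{lem:loo} come from the standard resolvent method \cite{silverstein,bs98}, and a version of its second-moment bound, at the same scale $n^{-2/5}$, is \cite[Lemma~5]{jpsz}. Continuity arguments and inequalities like \eqref{eq:raise} are common in work on local laws \cite{bgk}. Contour integrals are applied to kernel spectral estimators in \cite{psz}. The two-copy argument in Lemma~\ref{lem:clt} is that of Diaconis and Freedman \cite{df}, and goes back to Hoeffding; see \cite{dz}.

\section{Assumptions and Main Result}

We usually omit the index $n$. As in \cite{rmh}, $X=R^{1/2}W$, and the following hold.
\begin{itemize}
\item[(H1)] $W$ has i.i.d.\ entries in $\F$ with mean $0$, variance $1$, and sixteenth absolute moment bounded uniformly in $n$.
\item[(H2)] $R$ is nonrandom, Hermitian, and positive definite.
\item[(H3)] $p/n\to\gamma\in(0,1)\cup(1,\infty)$.
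\item[(H4)] The empirical spectral distribution of $R$ converges weakly to a distribution $H$.
\item[(H5)] For large $n$ the spectrum of $R$ lies in $[\Tlo,\Thi]\subset(0,\infty)$. A number $T_0\in[0,\Tlo]$ is given.
\item[(H6)] $\mu$ is uniform on the unit sphere of $\F^p$, and $\mu$, $X$, $x_0$ are independent.
\end{itemize}
We do not need the further assumption of \cite{rmh} that the support of $H$ is a finite union of intervals.

Write $S=U\diag(\lambda_1,\dots,\lambda_p)U'$, where $\lambda_1\le\dots\le\lambda_p$ and $U$ has orthonormal columns $u_j\in\F^p$. We write $a_n\lesssim b_n$ if $\max\{a_n-b_n,0\}\toprob0$, and $a_n\sim b_n$ if $a_n-b_n\toprob0$.

\begin{definition}
A \emph{shrinkage estimator} is a function of $X$ of the form $\rt=U\diag(d_1,\dots,d_p)U'$ with all $d_j>0$. It is \emph{asymptotically admissible} if $\limsup\|\rt\|$ and $\limsup\|\rt^{-1}\|$ are almost surely bounded and
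\[
p^{-1}\textstyle\sum_j(d_j-\tilde\delta(\lambda_j))^2\toprob0
\]
for some nonrandom continuous $\tilde\delta:[0,\infty)\to(0,\infty)$.
\end{definition}

Let $\ell_1,\dots,\ell_n$ be the eigenvalues of $n^{-1}X'X$. Apart from zeros, they are the $\lambda_j$. Put $r=\min\{n,p\}$.

\begin{definition}\label{def:lw}
Let $h=n^{-1/3}$, $k(s)=\frac{3}{4\sqrt5}(1-s^2/5)$, and
\begin{equation}\label{eq:mhat}
\hat m(x)=\lim_{\eta\downarrow0}\frac1n\sum_{j=1}^n\int_{-\sqrt5}^{\sqrt5}\frac{k(s)\,ds}{\ell_j(1+hs)-x-i\eta}.
\end{equation}
Define $\tilde d_j$ by
\begin{equation}\label{eq:dtilde}
1/\tilde d_j=\begin{cases}\lambda_j|\hat m(\lambda_j)|^2,&\lambda_j>0\\ (p/n-1)\hat m(0),&\lambda_j=0.\end{cases}
\end{equation}
Given a cap $\kappa_n\in(0,\infty]$, which may depend on $X$, the \emph{Ledoit--Wolf nonlinear estimator} $\rh$ is the shrinkage estimator with eigenvalues
\[
\hat\delta_j=\min\{\kappa_n,\max\{T_0,\tilde d_j\}\}.
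\]
If $S$ has rank less than $r$, an event of vanishing probability, $\rh$ may be chosen arbitrarily.
\end{definition}

The cap must not cut off the function that the $\tilde d_j$ estimate. This is the function $\delta$ of \eqref{eq:delta} below, whose supremum $\delta_{\max}$ is at most $\liminf\|R_n\|$. We therefore require
\begin{equation}\label{eq:cap}
\kappa_n\gtrsim\delta_{\max}.
\end{equation}
This always holds for $\kappa_n=\infty$, which with $T_0=0$ gives the original estimator of \cite{lw}. It also always holds for $\kappa_n=\lambda_p$: if $v$ is a leading unit eigenvector of $R$, then $\lambda_p\ge v'Sv\sim\|R\|$ by Chebyshev's inequality.

\begin{thm}[cf.\ {\cite[Theorem~1]{rmh}}]\label{thm:main}
Assume (H1)--(H6), and let $\rh$ be the Ledoit--Wolf nonlinear estimator with any cap satisfying \eqref{eq:cap}. Let $Z$ be standard normal in $\F$ (circular if $\F=\mathbb{C}$) and independent of $(\mu,X)$. For every real $t$:
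\begin{itemize}
\item[(i)] (False-alarm rate) $p_0^n(\rh,t)\toprob\Pr[|Z|^2>t]$.
\item[(ii)] (Detection rate)
\[
p_1^n(\rh,t)\sim\Pr\bigl[|Z+a(\mu'\rh^{-1}\mu)^{1/2}|^2>t\mid\mu,X\bigr].
\]
\item[(iii)] (Optimality) If $\rt$ is asymptotically admissible and the real numbers $t_n$ satisfy $p_0^n(\rt,t_n)\lesssim p_0^n(\rh,t)$, then $p_1^n(\rt,t_n)\lesssim p_1^n(\rh,t)$.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:fix}
Definition~\ref{def:lw} is \cite[Definition~4]{rmh} in integral form, with two corrections. To compare them, note that as $\eta\downarrow0$ the integral $\int_{-\sqrt5}^{\sqrt5} k(s)(s-v-i\eta)^{-1}ds$ tends to
\[
-\frac{3v}{10}+k(v)\log\left|\frac{\sqrt5-v}{\sqrt5+v}\right|+i\pi\max\{k(v),0\}.
\]
So, in terms of the numbers $\zeta_{nj}$ of \cite{rmh}, the first line of \eqref{eq:dtilde} reads $\tilde d_j=\lambda_j/|1-r/n-(r/n)\lambda_j\zeta_{nj}|^2$.

The first correction is that \cite{rmh} prints $p/n$ here in place of $r/n$. This makes no difference when $p<n$, but for $p>n$ it is not the formula of \cite{lw} on which the proof in \cite{rmh} relies. The second concerns the cap $\kappa_n=\lambda_p/(1+\sqrt\gamma)^2$ of \cite{rmh}. The proof there asserts that $\kappa_n\gtrsim\|R\|$. Whenever this is so, \eqref{eq:cap} holds and Theorem~\ref{thm:main} covers that cap, but the assertion is false in general. The Appendix shows that part (i) fails if either correction is omitted.
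\end{rem}

\section{Proofs}

Below, $c$ and $C$ are positive constants independent of $n$, and ``with high probability'' means with probability tending to one. Let $F_n$ be the empirical distribution of the $\lambda_j$, let $\cplus$ be the open upper half-plane, and put
\[
m_n(z)=\frac1n\sum_{j=1}^n\frac1{\ell_j-z},\qquad
\Phi(\omega)=-\frac1\omega+\gamma\int\frac{\tau\,dH(\tau)}{1+\tau\omega}.
\]
We use four standard facts.\footnote{(F1) and (F2) are often stated for an entry law that does not vary with $n$. If it varies, pass to a subsequence on which it converges weakly. By (H1), $W$ can be coupled entrywise to an i.i.d.\ matrix $W^\circ$ with the limit law so that $M=W-W^\circ$ has $\E|M_{11}|^4\to0$. Lata\l a's bound \cite{latala}, $\E\|M\|\le C\sqrt n(\E|M_{11}|^4)^{1/4}$, then transfers both facts from $W^\circ$ to $W$.}
\begin{itemize}
\item[(F1)] (Mar\v{c}enko--Pastur law \cite{mp,silverstein,sc}.) $F_n$ converges weakly in probability to a nonrandom $F$. For $z\in\cplus$, the limit
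\[
m(z)=\gamma\int\frac{dF(x)}{x-z}+\frac{\gamma-1}{z}
\]
of $m_n(z)$ lies in $\cplus$ and satisfies $\Phi(m(z))=z$. The function $m$ extends continuously to $\cplus\cup(0,\infty)$, and $F$ has density $\im m/(\pi\gamma)$ on $(0,\infty)$.
\item[(F2)] (Bai--Yin \cite{by}, with (H5).) There is a compact interval $K\subset(0,\infty)$ that, with high probability, contains the $r$ largest eigenvalues of $S$.
\item[(F3)] (\cite[Lemma~2.7]{bs98}.) If a vector $w$ has entries as in (H1) and $A$ is nonrandom, then $\|w'Aw-\tr A\|_{L^8}\le C\|A\|_{\mathrm{Fro}}\le C\sqrt p\,\|A\|$.
\item[(F4)] (McDiarmid \cite{mcd}.) If a real function $Y$ of $n$ independent arguments changes by at most $L$ when one argument changes, then $\Pr[|Y-\E Y|>u]\le2e^{-2u^2/(nL^2)}$.
\end{itemize}
Let $B=\{x>0:\im m(x)>0\}$. By (F1) and (F2), $B$ is an open subset of $K$, and it carries all of $F$ except for an atom of mass $1-1/\gamma$ at $0$ when $\gamma>1$. In that case $m$ is analytic near $0$, and $m_n(0)\toprob m(0)>0$. For $x\ge0$ define
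\begin{equation}\label{eq:delta}
1/\delta(x)=\begin{cases}x|m(x)|^2,&x\in B\\ (\gamma-1)m(0),&x\notin B,\ \gamma>1\\ 1/\Tlo,&x\notin B,\ \gamma<1.\end{cases}
\end{equation}
This function is continuous at every point of $B\cup\{0\}$.

Our first lemma is well known \cite{sc}.

\begin{lem}\label{lem:unique}
If $\im z\ge0$, then $\Phi(\omega)=z$ has at most one root in $\cplus$.
\end{lem}
\begin{proof}
With $q_\omega(\tau)=\tau\omega/(1+\tau\omega)$ we have
\begin{equation}\label{eq:diff}
\Phi(\omega)-\Phi(\upsilon)=\frac{\omega-\upsilon}{\omega\upsilon}\Bigl(1-\gamma\int q_\omega q_\upsilon\,dH\Bigr).
\end{equation}
Taking $\upsilon=\bar\omega$ shows that $\gamma\int|q_\omega|^2dH\le1$ for any root $\omega\in\cplus$. Two distinct roots would have $\gamma\int q_\omega q_\upsilon\,dH=1$, and hence $\int|q_\omega-\overline{q_\upsilon}|^2dH\le0$. This is impossible, because $q_\omega$ and $q_\upsilon$ both take values in $\cplus$.
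\end{proof}

Next we remove one training vector. Let $z\in\cplus$, $\eta=\im z$, and $\av{A}=n^{-1}\tr A$, and put
\[
G=(S-z)^{-1},\qquad G_1=(S-n^{-1}x_1x_1'-z)^{-1}.
\]
Then $G_1-G=G_1x_1x_1'G_1/(n+x_1'G_1x_1)$. The denominator has imaginary part $\eta\|G_1x_1\|^2=\eta\|G_1'x_1\|^2$, so
\begin{equation}\label{eq:rank}
|\av{AG}-\av{AG_1}|\le\|A\|/(n\eta).
\end{equation}
For nonrandom $A$, (F4) applied to real and imaginary parts gives
\begin{equation}\label{eq:conc}
\Pr\bigl[|\av{AG}-\E\av{AG}|>u\|A\|\bigr]\le4e^{-n\eta^2u^2/4}.
\end{equation}
Let $Q_A=n^{-1}x_1'AG_1x_1$. Comparing it in turn with $\av{RAG_1}$, $\av{RAG}$, and $\E\av{RAG}$, by (F3), \eqref{eq:rank}, and \eqref{eq:conc}, we get
\begin{equation}\label{eq:Q}
\|Q_A-\E\av{RAG}\|_{L^8}\le C\|A\|/(\sqrt n\,\eta).
\end{equation}
Finally, set $\eta_n=n^{-2/5}$ and
\[
g=\frac{-1}{z(1+Q_I)},\qquad b_n(z)=\frac{-1}{z(1+\E\av{RG})}.
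\]
Since $\im[z/(\lambda-z)]\ge0$ for $\lambda\ge0$, both have modulus at most $1/\eta$. The function $b_n$ is nonrandom and continuous on $\cplus$.

\begin{lem}\label{lem:loo}
Suppose that, along a subsequence, $\im z_n\ge\eta_n$, $z_n\to z_*\in\mathbb{C}$, and $b_n(z_n)\to\omega\in\mathbb{C}$. Then
\begin{itemize}
\item[(i)] $\E m_n(z_n)\to\omega$ along that subsequence;
\item[(ii)] $\Phi(\omega)=z_*$, provided $\omega\notin[-1/\Tlo,0]$.
\end{itemize}
\end{lem}
\begin{proof}
Evaluate everything at $z=z_n$, and write $b=b_n(z_n)$. We have $g=b+g\Delta$, where $\Delta=zb(Q_I-\E\av{RG})$, and $\|\Delta\|_{L^8}\le Cn^{-1/10}$ by \eqref{eq:Q}. If $|\Delta|\le1/2$ then $|g|\le2|b|$. Thus, by Markov's inequality,
\[
\E|g|^2\le4|b|^2+n^{4/5}\Pr[|\Delta|>1/2]\le C.
\]
By Cauchy--Schwarz, $\E g-b=\E[g\Delta]\to0$.

Since $Gx_1=-zgG_1x_1$ and the columns of $X$ are exchangeable, every nonrandom $A$ satisfies
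\begin{equation}\label{eq:key}
\av{A}+z\E\av{AG}=\E\av{AGS}=-z\E[gQ_A].
\end{equation}
Take $A=I$. As $\av{GS}=1+zm_n$ and $-zgQ_I=1+zg$, we get $\E m_n=\E g$, which proves (i).

For (ii), take $A=R(I+(\E g)R)^{-1}$, whose norm stays bounded by the assumption on $\omega$. By \eqref{eq:Q} and Cauchy--Schwarz, $\E[gQ_A]=\E g\,\E\av{RAG}+o(1)$. So \eqref{eq:key} becomes
\[
\av{A}=-z\E\av{RG}+o(1)=z+1/b+o(1).
\]
The left side tends to $\gamma\int\tau(1+\tau\omega)^{-1}dH$ by (H3)--(H5).
\end{proof}

For fixed $z\in\cplus$ the sequence $b_n(z)$ is bounded and $\E m_n(z)\to m(z)$. Part (i) therefore gives
\begin{equation}\label{eq:fixed}
b_n(z)\to m(z).
\end{equation}
The Ledoit--P\'ech\'e formula follows at once.

\begin{prop}\label{prop:lp}
Let $\nu_n$ put mass $u_j'Ru_j/p$ at each $\lambda_j$. Then $\nu_n$ converges weakly in probability to $\delta\,dF$. Moreover, $\Tlo\le\delta\le\liminf\|R_n\|$.
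\end{prop}
\begin{proof}
The Stieltjes transform of $\nu_n$ is $(n/p)\av{RG}$. By \eqref{eq:conc} and \eqref{eq:fixed}, it tends in probability to
\[
\Theta(z)=-\gamma^{-1}\bigl(1+1/(zm(z))\bigr).
\]
Since $\Tlo F_n\le\nu_n\le\|R_n\|F_n$, the $\nu_n$ converge weakly in probability to a measure $\nu$ with transform $\Theta$, and $\Tlo F\le\nu\le(\liminf\|R_n\|)F$. On $B$, Stieltjes inversion gives $\nu$ the density $\im\Theta/\pi=\delta\im m/(\pi\gamma)$. If $\gamma>1$, its mass at $0$ is
\[
\lim_{\eta\downarrow0}-i\eta\,\Theta(i\eta)=\frac1{\gamma m(0)}=\delta(0)F(\{0\}).
\]
Thus $d\nu=\delta\,dF$. The bounds on $\delta$ hold $F$-almost everywhere, and so everywhere by \eqref{eq:delta} and continuity.
\end{proof}

We now let $z$ approach the real axis. The idea is that $b_n$ cannot cross a circle on which the equation $\Phi(\omega)=z$ has no root.

\begin{prop}\label{prop:local}
Let $J\subset(0,\infty)$ be a compact interval, and let $D_n(J)=J+i[\eta_n,1]$.
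\begin{itemize}
\item[(i)] With high probability, $\sup_{D_n(J)}|m_n|\le C$.
\item[(ii)] If $J\subset B$, then $\sup_{D_n(J)}|m_n-m|\toprob0$.
\end{itemize}
\end{prop}
\begin{proof}
We first prove both claims for $b_n$. Fix $z_0\in J+i$.

As $\Phi$ vanishes at infinity, there is $M>\max\{|m(z_0)|,1/\Tlo\}$ such that $|\Phi(\omega)|<\min J$ when $|\omega|=M$. By \eqref{eq:fixed}, $|b_n(z_0)|<M$ for large $n$. Suppose $|b_n|$ exceeds $M$ somewhere on $D_n(J)$ for infinitely many $n$. The intermediate value theorem then gives points $z_n\in D_n(J)$ with $|b_n(z_n)|=M$. Along a convergent subsequence, Lemma~\ref{lem:loo}(ii) yields $\Phi(\omega)=z_*$ with $|\omega|=M$ and $|z_*|\ge\min J$, a contradiction.

If $J\subset B$, then on the compact set $J+i[0,1]$ the function $m$ is continuous, satisfies $\Phi(m(z))=z$, and has $\im m\ge c$. Let $0<\rho<c$, and suppose $|b_n-m|$ exceeds $\rho$ somewhere on $D_n(J)$ for infinitely many $n$. The same argument yields $\Phi(\omega)=z_*$ with $|\omega-m(z_*)|=\rho$. Then $\omega$ and $m(z_*)$ are distinct roots in $\cplus$, contrary to Lemma~\ref{lem:unique}.

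It remains to replace $b_n$ by $m_n$. Since $b_n$ is bounded on $D_n(J)$, Lemma~\ref{lem:loo}(i) and compactness give $\E m_n-b_n\to0$ uniformly there. Also, $m_n-\E m_n=\av{G}-\E\av{G}$ is $2n^{4/5}$-Lipschitz on $D_n(J)$. Applying \eqref{eq:conc} on a $1/n$-net of $O(n^2)$ points, where $n\eta^2\ge n^{1/5}$, shows that its supremum tends to zero in probability.
\end{proof}

The detector depends on an estimator only through the following limit.

\begin{definition}
Let $f:[0,\infty)\to(0,\infty)$ be nonrandom, bounded, Borel, and continuous $F$-almost everywhere. A shrinkage estimator $\rt$ with eigenvalues $d_j$ has \emph{profile} $f$ if $\|\rt^{-1}\|$ is bounded in probability and
\begin{equation}\label{eq:profile}
p^{-1}\textstyle\sum_j|1/d_j-f(\lambda_j)|\toprob0.
\end{equation}
\end{definition}
\noindent By (F2) and Cauchy--Schwarz, an asymptotically admissible estimator has profile $f(x)=1/\tilde\delta(\min\{x,\max K\})$. The next proposition is the main step.

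\begin{prop}\label{prop:lw}
$\rh$ has profile $1/\delta$.
\end{prop}
\begin{proof}
Let $\Gamma$ be the lower semicircle from $-\sqrt5$ to $\sqrt5$. On it,
\begin{equation}\label{eq:k}
|k(s)|=\tfrac3{10}|\im s|.
\end{equation}
Let $x>0$. The integrands in \eqref{eq:mhat} have poles only in $\cplus$, so we may integrate over $\Gamma$ instead. There the $j$th denominator has modulus at least $\ell_jh|\im s|$, or at least $x$ if $\ell_j=0$. By \eqref{eq:k} and bounded convergence we may put $\eta=0$, which gives
\begin{equation}\label{eq:arc}
\hat m(x)=\int_\Gamma\frac{k(s)}{1+hs}\,m_n(z_s)\,ds,\qquad z_s=\frac{x}{1+hs}.
\end{equation}

For $z\in\cplus$ let $z^\uparrow=\re z+i\max\{\im z,\eta_n\}$. If $\im z<\eta_n$, then $|\ell-z|\ge(\im z/\eta_n)|\ell-z^\uparrow|$ for real $\ell$. So in all cases
\begin{equation}\label{eq:raise}
|m_n(z)-m_n(z^\uparrow)|\le\frac{\eta_n}{\im z}\,\im m_n(z^\uparrow).
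\end{equation}
Let $x$ range over a compact interval $J\subset(0,\infty)$, and let $J'$ be a slightly larger one, chosen inside $B$ if $J\subset B$. For large $n$ and all $s\in\Gamma$,
\[
\im z_s\ge ch|\im s|,\quad |z_s^\uparrow-x|\le Ch,\quad z_s^\uparrow\in D_n(J').
\]
When \eqref{eq:raise} is inserted in \eqref{eq:arc}, the factor $1/|\im s|$ cancels against \eqref{eq:k}. By Proposition~\ref{prop:local}(i), with high probability and uniformly on $J$,
\[
\hat m(x)=\int_\Gamma\frac{k(s)}{1+hs}\,m_n(z_s^\uparrow)\,ds+O(\eta_n/h).
\]
Here $\eta_n/h=n^{-1/15}$ and $\int_\Gamma k(s)\,ds=1$. Proposition~\ref{prop:local} now shows that $\sup_K|\hat m|\le C$ with high probability, and that $\sup_J|\hat m-m|\toprob0$ if $J\subset B$. For $\gamma>1$, \eqref{eq:mhat} gives directly $\hat m(0)=(1+O(h))m_n(0)\toprob m(0)$.

Compare \eqref{eq:dtilde} with \eqref{eq:delta}. With high probability, every $1/\tilde d_j$ is at most $C$. If $L$ is a finite union of compact intervals in $B$, then $1/\tilde d_j-1/\delta(\lambda_j)\toprob0$ uniformly over $\lambda_j\in L\cup\{0\}$. The proportion of other indices tends in probability to $F(B\setminus L)$, which can be made arbitrarily small. Hence the $\tilde d_j$ have profile $1/\delta$. So do the $\hat\delta_j$, by \eqref{eq:cap}, because $T_0\le\delta\le\delta_{\max}$ implies
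\[
\Bigl|\frac1{\hat\delta_j}-\frac1{\delta(\lambda_j)}\Bigr|\le\Bigl|\frac1{\tilde d_j}-\frac1{\delta(\lambda_j)}\Bigr|+\Bigl[\frac1{\kappa_n}-\frac1{\delta_{\max}}\Bigr]^+.\qedhere
\]
\end{proof}

Our last lemma turns a profile into error rates. Put $\Psi(\rho,t)=\Pr[|Z+a\rho|^2>t]$ for $\rho\ge0$. This noncentral chi-square tail is continuous, nondecreasing in $\rho$, equal to $1$ for $t\le0$, and strictly decreasing in $t\ge0$.

\begin{lem}\label{lem:clt}
Let $\rt$ have profile $f$, and put
\[
\alpha=\int f\,dF,\qquad\sigma^2=\int f^2\delta\,dF.
\]
Then $\mu'\rt^{-1}\mu\toprob\alpha$ and, uniformly in $t$,
\begin{align*}
p_0^n(\rt,t)&\toprob\Psi(0,\alpha t/\sigma^2),\\
p_1^n(\rt,t)&\toprob\Psi(\alpha/\sigma,\alpha t/\sigma^2).
\end{align*}
\end{lem}
\begin{proof}
Let $P=\rt^{-1}$. By \eqref{eq:profile}, (F1), and Proposition~\ref{prop:lp},
\begin{align*}
p^{-1}\tr P&\sim\textstyle\int f\,dF_n\toprob\alpha,\\
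p^{-1}\tr P^2R&\sim\textstyle\int f^2\,d\nu_n\toprob\sigma^2.
\end{align*}
Write $\mu=\xi/\|\xi\|$, with $\xi$ standard normal in $\F^p$ and independent of $(X,x_0)$. Let $v=Px_0/\sqrt p$, and define $\tilde v$ likewise from a fresh independent copy of $x_0$. Applying (F3) conditionally on $X$ gives
\begin{gather}
\|\xi\|^2/p\toprob1,\qquad\mu'P\mu\toprob\alpha,\label{eq:lln}\\
\|v\|^2\toprob\sigma^2,\qquad\|v-\tilde v\|^2\toprob2\sigma^2.\nonumber
\end{gather}
For $\theta\in\F$ we have $\E e^{i\re(\theta Z)}=e^{-\beta|\theta|^2}$, where $\beta=1/2$ for $\mathbb{R}$ and $\beta=1/4$ for $\mathbb{C}$. Let $\psi_n(\theta)=\E[e^{i\re(\theta\xi'v)}\mid\xi,X]$. Integrating over $\xi$ first,
\begin{align*}
\E\psi_n(\theta)&=\E e^{-\beta|\theta|^2\|v\|^2}\to e^{-\beta|\theta|^2\sigma^2},\\
\E|\psi_n(\theta)|^2&=\E e^{-\beta|\theta|^2\|v-\tilde v\|^2}\to e^{-2\beta|\theta|^2\sigma^2}.
\end{align*}
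So $\psi_n(\theta)\to e^{-\beta|\theta|^2\sigma^2}$ in $L^2$ for each $\theta$. By Fubini's theorem, every subsequence has a further one along which, almost surely, this limit holds for almost all $\theta$ and the limits \eqref{eq:lln} hold too. Along it, L\'evy's continuity theorem shows that the law of $\xi'v$ given $(\xi,X)$ tends to that of $\sigma Z$. Under $\mathcal{H}_1^n$,
\[
T=a(\mu'P\mu)^{1/2}+\frac{\sqrt p}{\|\xi\|}\,\frac{\xi'v}{(\mu'P\mu)^{1/2}}.
\]
The conditional law of $T$, which depends on $\xi$ only through $\mu$, thus tends to that of $(a\alpha+\sigma Z)/\sqrt\alpha$. Under $\mathcal{H}_0^n$ the same holds with $a=0$. The limiting distribution functions of $|T|^2$ are continuous, so the convergence is uniform in $t$.
\end{proof}

The main theorem now reduces to one application of Cauchy--Schwarz, as in \cite{rmh}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:lw}, $\rh$ has profile $1/\delta$, for which $\alpha$ and $\sigma^2$ both equal $\alpha_*=\int\delta^{-1}dF$. Lemma~\ref{lem:clt} gives $\mu'\rh^{-1}\mu\toprob\alpha_*$ and
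\[
p_0^n(\rh,t)\toprob\Psi(0,t),\qquad p_1^n(\rh,t)\toprob\Psi(\sqrt{\alpha_*},t).
\]
This proves (i) and, by continuity of $\Psi$, (ii).

Part (iii) is trivial for $t\le0$, so let $t>0$. Let $f$, $\alpha$, $\sigma$ belong to $\rt$, and put $s_n=\alpha t_n/\sigma^2$. By Lemma~\ref{lem:clt}, the false-alarm constraint says that $\limsup\Psi(0,s_n)\le\Psi(0,t)$, so $\liminf s_n\ge t$. Also,
\[
\alpha^2=\Bigl(\int f\delta^{1/2}\,\delta^{-1/2}\,dF\Bigr)^2\le\sigma^2\alpha_*.
\]
Therefore
\[
p_1^n(\rt,t_n)\sim\Psi(\alpha/\sigma,s_n)\lesssim\Psi(\sqrt{\alpha_*},t)\sim p_1^n(\rh,t).\qedhere
\]
\end{proof}

\appendix[The Two Corrections Are Necessary]

Nothing here is used in the proof of Theorem~\ref{thm:main}. Suppose an estimator has profile $f\ge1/\delta$, with strict inequality on a set of positive $F$-measure. Then $\sigma^2>\alpha$, so by Lemma~\ref{lem:clt} its limiting false-alarm rate exceeds $\Pr[|Z|^2>t]$ for every $t>0$. Each error noted in Remark~\ref{rem:fix} produces such a profile.

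\emph{The cap.} Suppose $\kappa_n\toprob\kappa\in(0,\delta_{\max})$. The proof of Proposition~\ref{prop:lw} gives the profile $\max\{1/\delta,1/\kappa\}$, so (i) fails. Thus \eqref{eq:cap} is necessary for every cap that converges to a positive constant.

Now take Gaussian data, let $H$ be other than a point mass, and let $\|R_n\|\to\max\operatorname{supp}H$. For example, half the eigenvalues of $R$ may equal $1$ and the rest $2$. Then $\lambda_p\toprob\sup B$ by the corollary to \cite[Theorem~1.1]{bs98}, so the cap of \cite{rmh} tends to $\kappa=\sup B/(1+\sqrt\gamma)^2$.

For $x\in B$ put $q=q_{m(x)}$. The equation $\Phi(m(x))=x$ and \eqref{eq:diff} give $1+xm(x)=\gamma\int q\,dH$ and $\gamma\int|q|^2dH=1$. Hence
\begin{equation}\label{eq:var}
|1+xm(x)|^2=\gamma-\gamma^2\operatorname{Var}_H(q).
\end{equation}
Since $|m(x)|^2=1/(x\delta(x))$ is bounded above and away from zero on $B$, we have $|q(\tau_1)-q(\tau_2)|\ge c|\tau_1-\tau_2|$ on $[\Tlo,\Thi]$. So the variance in \eqref{eq:var} is bounded away from zero. For some $\epsilon>0$ and all $x\in B$, it follows that
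\[
\delta(x)=\frac{x}{|xm(x)|^2}\ge\frac{x}{(1+\sqrt\gamma-\epsilon)^2}.
\]
Thus $\delta_{\max}>\kappa$, and (i) fails for this cap.

\emph{The ratio.} Let $\gamma>1$, $R=I$, and $T_0=0$. Then $\delta\equiv1$ by Proposition~\ref{prop:lp}, and the cap of \cite{rmh} tends to $1$ and is harmless. With $p/n$ in place of $r/n$, the proof of Proposition~\ref{prop:lw} gives a profile equal to $1$ off $B$ and to $|1-\gamma w|^2/x$ on $B$, where $w=1+xm(x)$. Here $|w|^2=\gamma$ by \eqref{eq:var}, and $|1-w|^2=x$ because $\delta=1$. Consequently
\[
|1-\gamma w|^2=\gamma x+(\gamma-1)^2(\gamma+1)>x,
\]
and (i) fails again.

\begin{thebibliography}{99}

\bibitem{bs98} Z.~D. Bai and J.~W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.}, 26(1):316--345, 1998.

\bibitem{by} Z.~D. Bai and Y.~Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.}, 21(3):1275--1294, 1993.

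\bibitem{bg} F. Benaych-Georges. A short proof of Ledoit--P\'ech\'e's RIE formula for covariance matrices. arXiv:2201.05690, 2022.

\bibitem{bgk} F. Benaych-Georges and A. Knowles. Local semicircle law for Wigner matrices. In \emph{Advanced Topics in Random Matrices}, Panor. Synth\`eses 53, pages 1--90. Soc. Math. France, 2017.

\bibitem{df} P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12(3):793--815, 1984.

\bibitem{dly} X. Ding, Y. Li, and F. Yang. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751, 2024.

\bibitem{dz} L. D\"umbgen and P. Zerial. On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417, 2011.

\bibitem{jpsz} B.-Y. Jing, G. Pan, Q.-M. Shao, and W. Zhou. Nonparametric estimate of spectral density functions of sample covariance matrices: A first step. \emph{Ann. Statist.}, 38(6):3724--3750, 2010.

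\bibitem{latala} R. Lata\l a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 133(5):1273--1282, 2005.

\bibitem{lr} V. Latimer and B.~D. Robinson. The local Ledoit--P\'ech\'e law. arXiv:2302.13708, 2023.

\bibitem{lp} O. Ledoit and S. P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields}, 151:233--264, 2011.

\bibitem{lw} O. Ledoit and M. Wolf. Analytical nonlinear shrinkage of large-dimensional covariance matrices. \emph{Ann. Statist.}, 48(5):3043--3065, 2020, with supplement.

\bibitem{linpan} Z. Lin and G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173, 2024.

\bibitem{mp} V.~A. Mar\v{c}enko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1(4):457--483, 1967.

\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge Univ. Press, 1989.

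\bibitem{psz} G. Pan, Q.-M. Shao, and W. Zhou. Central limit theorem of nonparametric estimate of spectral density functions of sample covariance matrices. arXiv:1008.3954, 2010.

\bibitem{robey} F.~C. Robey, D.~R. Fuhrmann, E.~J. Kelly, and R. Nitzberg. A CFAR adaptive matched filter detector. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 28(1):208--216, 1992.

\bibitem{rl} B.~D. Robinson and V. Latimer. Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006, 2025.

\bibitem{rmh} B.~D. Robinson, R. Malinas, and A.~O. Hero III. High-dimensional covariance shrinkage for signal detection. arXiv:2103.11830, 2021.

\bibitem{silverstein} J.~W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.}, 55(2):331--339, 1995.

\bibitem{sc} J.~W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54(2):295--309, 1995.

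\bibitem{stein} C. Stein. Lectures on the theory of estimation of many parameters. \emph{J. Soviet Math.}, 34(1):1373--1403, 1986.

\end{thebibliography}

\end{document}
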